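\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\qm}{q_{\min}}
\newcommand{\fh}{\hat f_{v,\alpha}}

\title{A Short Proof of Exponential Error Convergence in\\ Classification with Optimized Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
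A kernel classifier can be trained by drawing Fourier features from the leverage-score distribution and fitting their coefficients by stochastic gradient descent (SGD). A theorem of Yamasaki and Sonoda states that, for the Gaussian kernel and under a low-noise condition, the excess error of this method decays exponentially in both the number of features and the number of labeled examples. Their proof imports an approximation theorem for random features, a Sobolev interpolation theorem, and a sharp analysis of strongly convex SGD. We give a short proof that needs none of these. Its tools are the Golden--Thompson inequality, Lagrange interpolation on a line, and the Azuma--Hoeffding inequality. It also avoids a step of the original proof that we show to be false. The strongest form of the bounds is obtained when SGD projects onto the low-frequency section of the original parameter ball. The whole ball is covered for each fixed learning problem and, with a smaller regularization parameter on regular supports, with uniform constants.
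\end{abstract}

\section{Introduction}\label{sec:intro}

\textit{Background}. ---
Random features (RFs) replace a kernel model by a linear combination of $M$ sinusoids with random frequencies \citep{RR}. \citet{Bach} showed that, when the frequencies are weighted by their leverage scores, $M$ need only be about the degree of freedom $d(\lambda)$ at regularization level $\lambda$. Such features are called \textit{optimized RFs}. \citet{Sun} used them for classification, with an error that decays polynomially in the number $N$ of labeled examples. Exponential decay for SGD under a low-noise condition was proved by \citet{PRB} and \citet{NS} for exact kernels, and by \citet{YNS} for conventional RFs.

The main theorem of \citet{YS} joins these two lines of work. Let $\delta$ be the low-noise margin, $R$ the kernel norm of the optimal classifier, and $\qm$ the least normalized leverage score among the sampled features. The theorem asserts that, for any fixed $p\in(0,1)$, their algorithm can reach expected excess error $\epsilon$ with
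\begin{equation}\label{eq:YS}
\begin{gathered}
\lambda=O\bigg(\frac{\delta^2}{R^2}\Big(\frac{\delta}{R\sqrt{\qm}}\Big)^{-\frac{2p}{1+p}}\bigg),\qquad
M=O\Big(d(\lambda)\log\frac{d(\lambda)}{\epsilon}\Big),\\
N=O\bigg(\log\Big(\frac1\epsilon\Big)\frac{R^4}{\delta^4\qm^2}\Big(\frac{R}{\lambda\delta\sqrt{\qm}}\Big)^{\frac{4p}{1-p}}\bigg).
\end{gathered}
\end{equation}

\textit{Problem and results}. ---
The only argument for \eqref{eq:YS} that we know of is the original one, which rests on three substantial results. The approximation theorem of \citet{Bach} uses a Bernstein inequality for infinite-dimensional operators. The embedding theorem of \citet{YNS} uses interpolation of Sobolev spaces and a Besov embedding. The SGD bound of \citet{HLPR} uses a generalized Freedman inequality. We replace each of them by a direct argument of under a page, given here in full.

The algorithm takes as an input the region $\cW$ onto which SGD projects. \citet{YS} choose a ball $B$, and control it by an interpolation inequality that is false for small $p$ because of rare high frequencies (Remark~\ref{rem:gap}). We therefore treat both $B$ and its section $B_K$, in which the coefficients of frequencies above a threshold $K$ are zero.
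\begin{enumerate}
\item (Theorem~\ref{thm:main}(a)) For $\cW=B_K$, the bounds \eqref{eq:YS} hold with $\lambda\asymp(\delta/R)^{2/(1-p)}$ and with constants independent of $\epsilon$, $\delta$ and $R\ge1$. For $R<1$, this choice of $\lambda$ requires a further factor $R^{-2}$ in $N$. We need neither a lower bound on the input density nor any regularity of its support.
\item (Theorem~\ref{thm:main}(b)) For $\cW=B$, the same proof gives \eqref{eq:YS} with the same $\lambda$ and $N$. The constant in $M$ may now depend on $\delta/R$, though not when $\epsilon\ge\lambda$. For a fixed learning problem, this is the original theorem for the unchanged algorithm.
\item (Proposition~\ref{prp:ball}) For $\cW=B$, the bounds \eqref{eq:YS} also hold with constants independent of $\epsilon$, $\delta$ and $R$, on supports with the regularity that a Sobolev embedding presupposes. This uses a smaller $\lambda$ and damped step sizes, so that $N$ carries a higher power of $R/\delta$.
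\end{enumerate}
We do not prove that the whole ball works with $\lambda$ close to $(\delta/R)^2$ and with constants uniform in $\epsilon$ and $\delta$ at once. By Remark~\ref{rem:gap}, the original argument does not establish this either.

\textit{Relation to earlier work}. ---
Like \citet{YNS} and \citet{YS}, we bound an $L^2$ error and convert it into a uniform error below $\delta$. That uniform bounds give exponential rates goes back to \citet{KB} and \citet{AT}. Our three steps adapt known techniques, which are credited in Sec.~\ref{sec:gen}; the contribution is to see that crude versions of them suffice. Among later works, \citet{CV} obtain exponential rates for support vector machines from a Lipschitz bound and a minimal-mass condition, an argument we borrow for Proposition~\ref{prp:ball}. \citet{DL} prove uniform convergence of Gaussian kernel ridge regression, and \citet{MY} prove uniform approximation bounds for leverage-sampled Fourier features, including features from a bounded frequency window.

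\section{Setting of the Classification Problem}\label{sec:setting}

The labeled examples $(x_t,y_t)$ are independent copies of $(X,Y)\in\RR^D\times\{-1,1\}$. The law of $X$ is $\rho_\cX$, with support $\cX_\rho$. The classification error $\cR(f)=\Pr\{\sign f(X)\ne Y\}$ attains its minimum $\cR^*$ at $f^*(x)=\E[Y|X=x]$. We write $\|\cdot\|_2$ for the norm of the complex space $L^2(\rho_\cX)$, $\|\cdot\|_\infty$ for the supremum over $\cX_\rho$, and $|\cdot|$ for Euclidean norms.

With $\varphi_v(x)=e^{-2\pi\mathrm{i}v\cdot x}$, the Gaussian kernel is
\[
k(x,x')=e^{-\gamma|x-x'|^2}=\int\overline{\varphi_v(x)}\,\varphi_v(x')\,d\tau(v),
\]
where $2\pi v\sim\mathcal N(0,2\gamma I)$ under $\tau$. Every $f$ in its reproducing kernel Hilbert space (RKHS) $\cF$ has the standard representation
\begin{equation}\label{eq:rep}
f=Sa:=\int a(v)\varphi_v\,d\tau(v),\qquad \|a\|_{L^2(\tau)}=\|f\|_\cF .
\end{equation}

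We make the following assumptions, all contained in those of \citet{YS}.
\begin{enumerate}
\item Errors from finite precision, and from estimating $\rho_\cX$ by unlabeled data, are ignored.
\item $\cX_\rho$ has finite diameter $b$, and $\rho_\cX$ has a density bounded above by $\rho_{\max}$.
\item $|f^*(X)|>\delta$ almost surely, for some $\delta>0$.
\item $f^*\in\cF$. We put $R=\|f^*\|_\cF$, so that $\delta<R$ by \eqref{eq:rep}.
\end{enumerate}
From now on, implied constants depend only on $p$, $\gamma$ and $\rho_\cX$ (and hence $D$).

\section{Main Results}

Sec.~\ref{sec:alg} recalls the algorithm. Sec.~\ref{sec:gen} states its guarantee and explains the proof.

\subsection{Algorithm}\label{sec:alg}

\textit{Sampling optimized RFs}. ---
The integral operator of $k$ on $L^2(\rho_\cX)$ is $\Sigma=SS^*=\int\varphi_v\varphi_v^*\,d\tau(v)$. For $0<\lambda<1$, define
\[
d=d(\lambda)=\tr\Sigma(\Sigma+\lambda)^{-1},\qquad
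q(v)=\frac{\langle\varphi_v,(\Sigma+\lambda)^{-1}\varphi_v\rangle}{d}.
\]
The frequencies $v_0,\dots,v_{M-1}$ are drawn independently from $q\,d\tau$, and $\qm=\min_m q(v_m)$. Since $\|\varphi_v\|_2=1$ and $\|\Sigma\|\le\tr\Sigma=1$, we have
\begin{equation}\label{eq:basic}
\frac12\le d\le\frac1\lambda,\qquad \frac1{2d}\le q(v)\le\frac2\lambda .
\end{equation}
The proofs use only $1/(2d)\le\qm\le\min_m q(v_m)$, so one may instead fix $\qm=1/(2d)$ in advance.

\textit{SGD}. ---
Let $\Phi(x)\in\RR^{2M}$ list the real and imaginary parts of the $\varphi_{v_m}(x)$, so that $|\Phi(x)|=\sqrt M$. The classifier is $\fh=\alpha\cdot\Phi$, and the regularized loss is
\begin{equation}\label{eq:loss}
\cL_\lambda(\alpha)=\E(Y-\fh(X))^2+\mu|\alpha|^2=\|\fh-f^*\|_2^2+\mu|\alpha|^2+\text{const},\qquad \mu=\lambda M\qm .
\end{equation}
Put $K=\log^{3/4}(1/\lambda)$. Call $v$ \emph{low} if $|2\pi v|\le K$, and \emph{high} otherwise. The ball of \citet{YS} is
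\[
B=\{\alpha\in\RR^{2M}:|\alpha|\le r\},\qquad r=\frac{2\sqrt2\,R}{\sqrt{M\qm}},
\]
and $B_K$ consists of those $\alpha\in B$ whose coordinates at high frequencies vanish. The step sizes are
\[
\eta_t=\frac1{\kappa M\qm(t+1)},\qquad\lambda\le\kappa\le1,
\]
which are $O(1/(\mu t))$, as their algorithm requires. The main theorem takes $\kappa=\lambda$. Larger $\kappa$ is needed only in Appendix~\ref{app:ball}.

\begin{algorithm}[t]
\caption{Classification with optimized RFs \citep{YS}.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\lambda$, $M$, an even number $N$, step sizes $\eta_t$, $\qm$, and a region $\cW\subset\RR^{2M}$.
\STATE Draw $v_0,\dots,v_{M-1}$ from $q\,d\tau$, and set $\alpha^{(0)}=0$.
\FOR{$t=0,\dots,N-1$}
\STATE $g_t\gets2\big(\alpha^{(t)}\cdot\Phi(x_t)-y_t\big)\Phi(x_t)+2\mu\alpha^{(t)}$.
\STATE $\alpha^{(t+1)}\gets$ the Euclidean projection of $\alpha^{(t)}-\eta_tg_t$ onto $\cW$.
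\ENDFOR
\RETURN $\fh$ with $\alpha=\frac2N\sum_{t=N/2+1}^N\alpha^{(t)}$.
\end{algorithmic}
\end{algorithm}

\subsection{Generalization Property and Runtime}\label{sec:gen}

The formal version of the following statement is Theorem~\ref{thm:main}, which opens the Appendices.

\begin{theorem}[Informal. Generalization property of Algorithm~\ref{alg}]
Let $R\ge1$. Up to arbitrarily small powers of $R/\delta$, the choices
\[
\lambda\asymp\frac{\delta^2}{R^2},\qquad M\asymp d(\lambda)\log\frac{d(\lambda)}\epsilon,\qquad N\asymp\frac{R^4}{\delta^4\qm^2}\log\frac1\epsilon
\]
give $\E[\cR(\fh)-\cR^*]\le\epsilon$ for $\cW=B_K$. The same holds for $\cW=B$ if $\epsilon\ge\lambda$, or if $M$ is raised to at least $\lambda^{-1}\log(1/\epsilon)$.
\end{theorem}

\textit{Runtime}. ---
Projecting onto $B_K$ amounts to zeroing some coordinates and rescaling, so an iteration costs $O(MD)$ for either region. With the quantum sampler of \citet{YSSK}, the total runtime $\widetilde O(MD/\lambda+NMD)$ found by \citet{YS} is unchanged. The theorem does not depend on how the samples are produced; see \citet{IMY} for a classical sampler under matching oracle assumptions.

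\textit{Proof techniques}. ---
Three observations shorten the proof.
\begin{itemize}
\item For the Gaussian kernel, $d$ is polylogarithmic in $1/\lambda$, so we can afford to lose a factor $d$ in the squared approximation error. The eigenspaces of $\Sigma$ below $\lambda$ then need no concentration at all. What remains is the least eigenvalue of one matrix of size at most $2d$, which we bound by the method of \citet{AW}. Similar arguments appear in weighted least squares \citep{CM,KU}. See Appendix~\ref{app:approx}.
\item A function that is small in $L^2$ is small at $n$ well-separated points on some ray from any given point of $\cX_\rho$. Lagrange interpolation then bounds it at that point. This is a Remez-type argument: the reduction to a ray is that of \citet{BG}, and versions for analytic and smooth functions appear in \citet{AE} and \citet{Yomdin}. See Appendix~\ref{app:interp}.
\item The $1/\sqrt N$ rate of SGD for general convex losses already reaches accuracy $\lambda R^2$ within the $N$ of \eqref{eq:YS}. Strong convexity is thus unnecessary. It is enough to combine the regret bound of \citet{Zink} with Azuma's inequality, as in \citet{CCG}. See Appendix~\ref{app:sgd}.
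\end{itemize}

\section{Conclusion}

Exponential error convergence with optimized RFs follows from a finite-dimensional eigenvalue bound, interpolation on a line, and the basic analysis of convex SGD. The one delicate point is the presence of rare high frequencies. Giving them zero coefficients costs nothing in runtime and makes the bounds uniform in $\epsilon$ and $\delta$.

\appendix
\section*{Appendices}

Appendices~\ref{app:approx}--\ref{app:sgd} prove the three steps, and Appendix~\ref{app:proof} combines them to prove the theorem below. Appendix~\ref{app:ball} is a supplement that this proof does not use. We quote two classical inequalities.
\begin{itemize}
\item \emph{Golden--Thompson} \citep[see][]{FT}: $\tr e^{H+H'}\le\tr(e^He^{H'})$ for Hermitian matrices $H,H'$.
\item \emph{Azuma--Hoeffding} \citep{Azuma}: a sum of $T$ martingale differences, each of absolute value at most $a$, exceeds $a\sqrt{2TL}$ with probability at most $e^{-L}$.
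\end{itemize}

\begin{theorem}[Generalization property of Algorithm~\ref{alg}]\label{thm:main}
Fix $p\in(0,1)$. There is $\lambda_0\in(0,1/3]$, depending only on $p$, $\gamma$ and $\rho_\cX$, with the following property. Let $0<\epsilon\le1/4$ and $0<\kappa=\lambda\le\lambda_0(\delta/R)^{2/(1-p)}$, and suppose that
\begin{equation}\label{eq:MN}
M\ge16\,d\log\frac{6d}\epsilon,\qquad
N\ge\frac{40(1+R^{-2})}{\|\Sigma\|\,\kappa^2\qm^2}\log\frac3\epsilon .
\end{equation}
Then the output of Algorithm~\ref{alg} satisfies $\E[\cR(\fh)-\cR^*]\le\epsilon$ in each of these cases:
\begin{enumerate}
\item[(a)] $\cW=B_K$;
\item[(b)] $\cW=B$ and $\lambda^{\lceil\lambda M\rceil}\le\epsilon$, which holds if $\epsilon\ge\lambda$ or $M\ge\lambda^{-1}\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}

To recover \eqref{eq:YS}, take the largest $\lambda$ and the least $M$ and even $N$ allowed. By \eqref{eq:basic}, $\lambda\le2\qm$, so $\lambda^{1+p}\le(\delta/R)^2(2\qm)^p$, which rearranges to the bound on $\lambda$. The bound on $N$ follows from $\lambda^{-2}=\lambda_0^{-2}(R/\delta)^{4+4p/(1-p)}$ and $\lambda\sqrt{\qm}\le\sqrt{2\lambda}\le1$.

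The factor $1+R^{-2}$ is at most $2$ when $R\ge1$. For small $R$ it cannot be dropped with this $\lambda$: scaling $f^*$ and $\delta$ by a small $\theta$ leaves $\lambda$ and $q$ unchanged, but telling $\theta f^*$ from $-\theta f^*$ takes $\Omega(\theta^{-2})$ labels.

\section{Function approximation with low-frequency optimized random features}\label{app:approx}

We first find a good coefficient vector in $B_K$, by fitting $f^*$ exactly on the leading eigenspaces of $\Sigma$.

\begin{proposition}[Approximation in the $L^2$ norm]\label{prp:approx}
Suppose that $\lambda\le\|\Sigma\|$, that $\tau\{v\text{ high}\}\le\lambda/2$, and that $M$ satisfies \eqref{eq:MN}. With probability at least $1-\epsilon/3$, we have $\qm\le8/\|\Sigma\|$, and there is $w\in B_K$ with $\|\hat f_{v,w}-f^*\|_2\le6R\sqrt{\lambda d}$.
\end{proposition}

\begin{proof}
Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $\lambda$, and let $Q=I-P$. Each such eigenvalue contributes at least $1/2$ to $d$, so $P$ has rank at most $2d$. From $\Sigma^{-1}P\preceq2(\Sigma+\lambda)^{-1}$ and $Q\preceq2\lambda(\Sigma+\lambda)^{-1}$, we get
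\begin{equation}\label{eq:lev}
\|\Sigma^{-1/2}P\varphi_v\|_2^2\le2d\,q(v),\qquad\|Q\varphi_v\|_2^2\le2\lambda d\,q(v).
\end{equation}
On the range of $P$, define
\[
\psi_m=\mathbf 1\{v_m\text{ low}\}\frac{\Sigma^{-1/2}P\varphi_{v_m}}{\sqrt{q(v_m)}},\qquad A=\sum_m\psi_m\psi_m^* .
\]
Without the indicator, $\E\psi_m\psi_m^*$ would equal $I$. Since $\|\Sigma^{-1/2}P\varphi_v\|_2^2\le1/\lambda$, the indicator removes an operator of norm at most $\tau\{v\text{ high}\}/\lambda$. Hence $\E\psi_m\psi_m^*\succeq I/2$.

By \eqref{eq:lev} and the inequality $e^{-x}\le1-x/2$ on $[0,1]$, it follows that $\E e^{-\psi_m\psi_m^*/(2d)}\preceq(1-\frac1{8d})I$. Removing one independent summand at a time by Golden--Thompson gives $\E\tr e^{-A/(2d)}\le2d\,e^{-M/(8d)}$. If $A$ has an eigenvalue below $M/8$, this trace exceeds $e^{-M/(16d)}$. By Markov's inequality, therefore, $A\succeq(M/8)I$ except with probability $2d\,e^{-M/(16d)}\le\epsilon/3$.

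Assume $A\succeq(M/8)I$. Testing it on a top eigenvector of $\Sigma$ gives $M/8\le M/(\|\Sigma\|\qm)$, which is the first claim. For the second, put $u=\Sigma^{-1/2}Pf^*$. By \eqref{eq:rep} and $SS^*=\Sigma$, we have $\|u\|_2\le R$ and $\|Qf^*\|_2\le R\sqrt\lambda$. The numbers $\beta_m=\psi_m^*A^{-1}u$ vanish at high frequencies and satisfy
\[
\sum_m\beta_m\psi_m=u,\qquad|\beta|^2=u^*A^{-1}u\le8R^2/M .
\]
Thus $h=\sum_m\beta_m\varphi_{v_m}/\sqrt{q(v_m)}$ has $Ph=Pf^*$, and \eqref{eq:lev} gives
\[
\|h-f^*\|_2\le\|Qh\|_2+\|Qf^*\|_2\le\sqrt M|\beta|\sqrt{2\lambda d}+R\sqrt\lambda\le6R\sqrt{\lambda d}.
\]
The real part of $h$ is at least as close to $f^*$. It equals $\hat f_{v,w}$ with $|w|^2\le|\beta|^2/\qm\le r^2$, so $w\in B_K$.
\end{proof}

\section{From the $L^2$ norm to the $L^\infty$ norm}\label{app:interp}

The next bound is deterministic. For a smooth $g:\RR^D\to\RR$, let $[g]_n$ be the supremum of the directional derivatives $|\partial_u^ng(z)|$ over all $z\in\RR^D$ and all unit vectors $u$.

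\begin{proposition}[Interpolation along a ray]\label{prp:interp}
There is $c>0$, depending only on $\rho_\cX$, such that for every smooth $g$ and every $n\ge1$,
\[
\|g\|_\infty\le2e^{cn}\|g\|_2+\frac{b^n}{n!}[g]_n .
\]
\end{proposition}

\begin{proof}
By Markov's inequality, the compact set $E=\{z\in\cX_\rho:|g(z)|\le2\|g\|_2\}$ has probability at least $3/4$, and hence volume at least $3/(4\rho_{\max})$. Fix $x\in\cX_\rho$. Integrating in polar coordinates about $x$ shows that, for some unit vector $u$, the compact set $T=\{t\in[0,b]:x+tu\in E\}$ has measure at least $s=1/(2\rho_{\max}\omega b^{D-1})$. Here $\omega$ is the area of the unit sphere.

Choose $t_1<\dots<t_n$ in $T$ with gaps at least $s/n$, always taking the least point available. This is possible because each choice uses up measure at most $s/n$. Then $|t_i-t_j|\ge|i-j|s/n$, so the Lagrange basis polynomials $l_j$ of these nodes satisfy
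\[
\sum_{j=1}^n|l_j(0)|\le\sum_{j=1}^n\frac{(bn/s)^{n-1}}{(j-1)!\,(n-j)!}=\frac{(2bn/s)^{n-1}}{(n-1)!}\le e^{2bn/s}.
\]
By Lagrange's remainder formula, $g(x)$ differs from $\sum_jl_j(0)g(x+t_ju)$ by at most $b^n[g]_n/n!$. Take $c=2b/s$.
\end{proof}

\section{Error bound for stochastic gradient descent}\label{app:sgd}

We now compare the output of SGD with the vector $w$ found in Appendix~\ref{app:approx}.

\begin{proposition}[$L^2$ error of the output]\label{prp:sgd}
Condition on features for which the conclusion of Proposition~\ref{prp:approx} holds. Let $\cW$ be $B$ or $B_K$, let $\lambda\le\kappa\le1$, and let $N$ satisfy \eqref{eq:MN}. With probability at least $1-\epsilon/3$,
\[
\|\fh-f^*\|_2^2\le(36\lambda d+128\kappa)R^2 .
\]
\end{proposition}

\begin{proof}
Put $\nu=\kappa M\qm\ge\mu$ and $L=\log(3/\epsilon)$. The vector $g_t$ has conditional mean $\nabla\cL_\lambda(\alpha^{(t)})$ and norm at most $G=2\sqrt M(\sqrt Mr+1)+2\mu r$. Since $\lambda\qm\le2$ and $\qm\le8/\|\Sigma\|$,
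\[
\frac G{\nu r}=\frac2{\kappa\qm}\Big(1+\frac{\sqrt{\qm/8}}R+\lambda\qm\Big)\le\frac{2(3+R^{-1})}{\kappa\qm\sqrt{\|\Sigma\|}} .
\]
As $(3+R^{-1})^2\le10(1+R^{-2})$, condition \eqref{eq:MN} implies $N\ge LG^2/(\nu r)^2$.

For the analysis, run one extra step $t=N$ on a fresh example. Let $\Delta_t=|\alpha^{(t)}-w|^2\le4r^2$. Projection onto $\cW$ does not increase the distance to $w$, so
\[
g_t\cdot(\alpha^{(t)}-w)\le\frac{\Delta_t-\Delta_{t+1}}{2\eta_t}+\frac{\eta_tG^2}2 .
\]
Sum over $N/2<t\le N$. By summation by parts, the first terms on the right total at most $2r^2/\eta_N\le3\nu r^2N$. The second terms total at most $G^2/(2\nu)$. Replacing $g_t$ by $\nabla\cL_\lambda(\alpha^{(t)})$ on the left adds $N/2$ martingale differences, each bounded by $4Gr$. Their sum is at most $4Gr\sqrt{NL}$ except with probability $\epsilon/3$. Convexity of $\cL_\lambda$ now gives
\[
\cL_\lambda(\alpha)-\cL_\lambda(w)\le\frac2N\sum_{t=N/2+1}^N\nabla\cL_\lambda(\alpha^{(t)})\cdot(\alpha^{(t)}-w)
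\le6\nu r^2+\frac{G^2}{\nu N}+8Gr\sqrt{\frac LN}\le15\nu r^2 .
\]
By \eqref{eq:loss}, $\|\fh-f^*\|_2^2\le\|\hat f_{v,w}-f^*\|_2^2+16\nu r^2$. Finally, $\nu r^2=8\kappa R^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
Let $\ell=\log(1/\lambda)$, so that $K=\ell^{3/4}$. Let $n=\lceil p\ell/(4c)\rceil$, with $c$ from Proposition~\ref{prp:interp}, so that $e^{cn}=O(\lambda^{-p/4})$. As $\lambda\to0$, we have $K/n\to0$ and $K^2/n\to\infty$. Hence, for small enough $\lambda_0\le\|\Sigma\|$ and every unit vector $u$,
\begin{gather}
\tau\{v\text{ high}\}\le\int e^{(|2\pi v|^2-K^2)/(8\gamma)}\,d\tau(v)=2^{D/2}e^{-K^2/(8\gamma)}\le\lambda^4,\label{eq:tail}\\
\int|2\pi v\cdot u|^{2n}\,d\tau(v)=(2\gamma)^n(2n-1)!!\le(2\gamma n)^n\le K^{2n},\label{eq:moment}\\
(bK)^n/n!\le(ebK/n)^n\le\lambda.\label{eq:rem}
\end{gather}

These estimates also bound $d$. Let $V$ be the space of polynomials of degree less than $n$, and let $T_v\in V$ be the Taylor polynomial of $\varphi_v$ at a fixed $z\in\cX_\rho$. Then $|\varphi_v(x)-T_v(x)|\le|2\pi v\cdot(x-z)|^n/n!$. In the trace defining $d$, bound $\Sigma(\Sigma+\lambda)^{-1}$ by $I$ on $V$ and by $\Sigma/\lambda$ on $V^\perp$. With \eqref{eq:moment} and \eqref{eq:rem}, this gives
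\begin{equation}\label{eq:d}
d\le\dim V+\frac1\lambda\int\|\varphi_v-T_v\|_2^2\,d\tau(v)\le n^D+\lambda=O(\ell^D).
\end{equation}

Split the output by frequency as $\fh=f_{\rm low}+f_{\rm high}$, and note that $\sqrt Mr\le4R\sqrt d$ by \eqref{eq:basic}. We claim that, except with probability $\epsilon/3$,
\begin{equation}\label{eq:high}
\|f_{\rm high}\|_\infty\le\sqrt{\lambda M}\,r\le4R\sqrt{\lambda d}.
\end{equation}
In case (a), $f_{\rm high}=0$. In case (b), each $v_m$ is high with probability at most $2\lambda^3$, by \eqref{eq:basic} and \eqref{eq:tail}. The probability that at least $j=\lceil\lambda M\rceil$ of them are high is at most $\binom Mj(2\lambda^3)^j\le(2e\lambda^2)^j\le\lambda^j/3\le\epsilon/3$, for small $\lambda_0$. If fewer are high, Cauchy--Schwarz gives \eqref{eq:high}.

With probability at least $1-\epsilon$, then, \eqref{eq:high} and the conclusions of Propositions~\ref{prp:approx} and~\ref{prp:sgd} all hold. On this event, $g=f_{\rm low}-f^*$ has $\|g\|_2=O(R\sqrt{\lambda d})$. Cauchy--Schwarz gives $[f_{\rm low}]_n\le K^n\sqrt Mr$, and also $[f^*]_n\le K^nR$ by \eqref{eq:rep} and \eqref{eq:moment}. Proposition~\ref{prp:interp} and \eqref{eq:rem} therefore yield
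\[
\|\fh-f^*\|_\infty\le\|f_{\rm high}\|_\infty+2e^{cn}\|g\|_2+\lambda R(4\sqrt d+1)=O\big(R\sqrt d\,\lambda^{1/2-p/4}\big).
\]
By \eqref{eq:d}, this is at most $R\lambda^{(1-p)/2}\le\delta$ once $\lambda_0$ is small. Since $|f^*(X)|>\delta$, the signs of $\fh(X)$ and $f^*(X)$ then agree almost surely, and the excess error is $0$. Off the event it is at most $1$, so its expectation is at most $\epsilon$.
\end{proof}

\section{The whole ball with uniform constants}\label{app:ball}

The bounds \eqref{eq:YS} allow $\lambda$ to be smaller than $(\delta/R)^2$. This freedom lets us use the whole ball with uniform constants, provided that, for some $c_0>0$,
\begin{equation}\label{eq:mass}
\rho_\cX\{z:|z-x|\le s\}\ge c_0s^D\qquad\text{for all }x\in\cX_\rho\text{ and }0<s\le1 .
\end{equation}
This condition follows from the lower bound on the density assumed by \citet{YS}, together with the usual cone condition for the Sobolev embedding that they apply on $\cX_\rho$.

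\begin{proposition}[Uniform constants for $\cW=B$]\label{prp:ball}
Assume \eqref{eq:mass}, and let $0<\epsilon\le1/4$. For a small $c_1>0$ depending only on $p$, $\gamma$ and $\rho_\cX$, take
\[
\cW=B,\qquad\kappa=c_1\min\{1,R\}(\delta/R)^{D+3},\qquad\lambda=\kappa^{2/p},
\]
and the least $M$ and even $N$ satisfying \eqref{eq:MN}. Then \eqref{eq:YS} holds with constants independent of $\epsilon$, $\delta$ and $R$, and $\E[\cR(\fh)-\cR^*]\le\epsilon$.
\end{proposition}

\begin{proof}
We have $\lambda\le(\delta/R)^2$ and $(1+R^{-2})\kappa^{-2}\le2\lambda^{-2p}$. Together with $\lambda\le2\qm$ and $\lambda\sqrt{\qm}\le\sqrt{2\lambda}\le1$, these give \eqref{eq:YS}.

For small $c_1$, \eqref{eq:tail} and \eqref{eq:d} hold. By Markov's inequality, \eqref{eq:basic} and \eqref{eq:tail},
\[
\Pr\Big\{\sum_m|2\pi v_m|^2>MK^2\Big\}\le\Big(\E e^{(|2\pi v_0|^2-K^2)/(8\gamma)}\Big)^M\le(2\lambda^3)^M\le\epsilon/3 .
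\]
Outside this event, $g=\fh-f^*$ has Lipschitz constant at most $K\sqrt Mr+R\sqrt{2\gamma}\le\Lambda:=6RK\sqrt d$. Since $\lambda d=O(\kappa)$, Propositions~\ref{prp:approx} and~\ref{prp:sgd} give $\|g\|_2^2=O(\kappa R^2)$ except with probability $2\epsilon/3$.

Suppose that both bounds hold and that $|g(x)|>\delta$ at some $x\in\cX_\rho$. Then $|g|\ge\delta/2$ within distance $\delta/(2\Lambda)\le1$ of $x$, so \eqref{eq:mass} gives $(\delta/R)^{D+2}=O(\kappa(K\sqrt d)^D)$. But $K\sqrt d$ is polylogarithmic in $1/\kappa$. For small $c_1$, the right side is therefore less than $\kappa^{(D+2)/(D+3)}\le(\delta/R)^{D+2}$, a contradiction. Hence $\|g\|_\infty\le\delta$ with probability at least $1-\epsilon$, and we conclude as in Appendix~\ref{app:proof}.
\end{proof}

\begin{remark}[The interpolation step of the original proof]\label{rem:gap}
Let $\cF_M^+$ be the RKHS of $k+k_M$, where $k_M(x,x')=\sum_m\cos(2\pi v_m\cdot(x-x'))/(Mq(v_m))$ is the real form of the RF kernel. Appendix~C of \citet{YS} claims that, with probability greater than $1-\epsilon$, every $f\in\cF_M^+$ satisfies
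\[
\|f\|_\infty=O\Big(\big(1+\sqrt{\log(1/\epsilon)/M}\big)^{p/2}\,\|f\|_{\cF_M^+}^p\,\|f\|_2^{1-p}\Big).
\]
The proof treats high powers of the frequencies as sub-Gaussian, which they are not, and the claim itself fails. Take $D=1$, let $\rho_\cX$ be uniform on $[0,1]$, fix $\lambda$, and let $M=J^3$ with $J\to\infty$. By \eqref{eq:basic}, the event that $|v_j-j|\le1/J$ for $j=1,\dots,J$ has probability at least $e^{-CJ^3}$ for a constant $C$. Take this number as $\epsilon$, so that the claimed inequality must hold somewhere on the event. There, $f(x)=\sum_{j=1}^J\cos(2\pi v_jx)$ has
\[
f(0)=J,\qquad\|f\|_2\le\sqrt{J/2}+2\pi,\qquad\|f\|_{\cF_M^+}\le\sqrt{2MJ/\lambda}=\sqrt{2/\lambda}\,J^2 .
\]
The claim would give $J=O(J^{(1+3p)/2})$, which is false for $p<1/3$.
\end{remark}

\end{document}
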